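# The Computational Price of Admissible Rank Recovery in Topic Models with Unequal Document Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Confidence-constrained rank minimization (CRM) estimates a rank-$T$ term-by-document matrix by a matrix that is both stochastic and of rank at most $T$. With $M$ documents, its length-weighted Frobenius error is $O(\sqrt M)$ for all document lengths. We determine how much of this guarantee survives in polynomial time when the data are drawn from the model itself. Let $R$ be the ratio of the longest to the shortest document length. Up to polynomial factors in $M$ and the vocabulary size, we attain error $R^{1/8}$, and no smaller exponent is attainable unless NP = RP. If the $T$th weighted singular value is at least $R^b$, with $1/8\le b<1/4$, the optimal exponent is $1/4-b$. The lower bound holds for stochastic matrices of every fixed rank $T\ge6$, and for mixtures of $T$ topics when $T$ may grow. It uses length ratios that are polynomially large in the dimensions, and does not cover equal lengths.**

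***Index Terms*—Topic models, low-rank matrix recovery, confidence constraints, statistical-computational gaps, proper learning.**

## I. Introduction

A low-rank estimate of a term-by-document matrix defines a probability model only if its columns are probability vectors. We call an estimate *admissible* if it has this property and rank at most $T$. Behmardi and Raich [1] obtain such an estimate by minimizing rank over the stochastic matrices in a confidence ball. They prove that the minimizer is accurate, and that it has the correct rank when the nonzero singular values are large enough. For computation they substitute the nuclear norm for the rank, and they ask when the two programs agree.

Known hardness results do not decide whether an efficient method can match this guarantee. The hardness quoted in [1] from [2] concerns general affine constraints. Exact nonnegative factorization is NP-hard [3], but an admissible estimate need not have nonnegative factors. The closest results are the strong NP-hardness of rank-two nonnegative factorization in Frobenius norm [4] and the hardness of maximum likelihood for topic models [5]. Both concern optimization on adversarial inputs, so they leave open the possibility of estimating well from a typical sample. On the algorithmic side, alternating projections for nonnegative low-rank approximation have local guarantees [6]. Efficient estimators for low-rank count data have error bounds [7], [8], but are not required to be admissible.

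We show that admissibility has a polynomial price on typical samples, and we find its exponent. Our contributions are as follows. 1) We prove a lower bound for every polynomial-time admissible estimator, assuming only NP ≠ RP. It holds even when the singular value condition of [1] is satisfied by a polynomial margin. 2) We deduce hardness of CRM and of rank-constrained maximum likelihood on correctly specified samples. 3) We give an algorithm whose exponent in the length ratio matches the lower bound, for every size of the singular value gap.

Several ingredients have precedents. Gillis and Shitov [9] encode satisfiability in inequalities on a rank-one matrix, and Gillis and Glineur [10] use unequal weights to fix some entries while freeing others. Our polynomials with two double zeros come from neighborly polytopes [11]. Simulating a sample to prove hardness of proper learning goes back to Pitt and Valiant [12]; see [13] for sparse regression. The algorithm uses tangent space linearization [14] and normalization by word frequencies [15].

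Section II states the problem. Section III proves the lower bound, Section IV gives the algorithm, and Section V concludes.

## II. Problem formulation

### A. Sampling model

A matrix is *stochastic* if it is nonnegative and each column sums to one. Let $\Psi\in\mathbb R^{L\times M}$ be stochastic of rank $T$. Document $d$ consists of $n_d$ independent words drawn from the column $\Psi_d$, and $\hat\Psi_d$ is its vector of word frequencies. Documents are independent. Put $N=\operatorname{diag}(n_d)$ and

$$\|X\|_n=\|XN^{1/2}\|_F,\qquad \operatorname{gap}(\Psi)=\sigma_T(\Psi N^{1/2}),\qquad R=\frac{n_{\max}}{n_{\min}}.$$

### B. Admissible rank recovery

The main text of [1] displays the case of equal lengths. For general lengths, [1, Appendix B] shows that with probability at least $0.9$,

$$\|\hat\Psi-\Psi\|_n^2\le\epsilon_*^2:=M+3\Big(\frac M2+\frac32\sum_d\frac1{n_d}\Big)^{1/2}\le 6M.$$

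The corresponding program is

$$\text{(CRM):}\quad \text{minimize } \operatorname{Rank}(Z)\quad\text{subject to } Z \text{ stochastic},\ \ \|Z-\hat\Psi\|_n\le\epsilon_*.$$

On the event above, $\Psi$ is feasible. Hence the solution is admissible and lies within $2\epsilon_*$ of $\Psi$. If $\operatorname{gap}(\Psi)>2\epsilon_*$, its rank is exactly $T$ by the Eckart–Young theorem. This is the argument of [1, Theorem 1], and its bound does not depend on $R$.

Under the same gap condition, $T$ is also the number of singular values of $\hat\Psi N^{1/2}$ above $\epsilon_*$. We therefore give $T$ to the estimator and study the cost of producing the matrix.

## III. Admissible rank recovery: a lower bound

*Theorem 1:* Fix $a,b,c\ge0$ with $c+\max\{b,1/8\}<1/4$, and fix one of the following families:

1. the stochastic matrices of rank $T$, for a fixed $T\ge6$;
2. the rank-$T$ matrices $\Psi=\Phi\theta$ with $\Phi\in\mathbb R^{L\times T}$ and $\theta$ stochastic, where $T\ge6$ is part of the input.

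Consider a randomized estimator that runs in time polynomial in $L$ and $\sum_dn_d$. Suppose that for every $\Psi$ in the family and all lengths with $\operatorname{gap}(\Psi)\ge(LM)^aR^b$, it returns with probability at least $1/2$ a rational admissible $Z$ such that

$$\|Z-\Psi\|_n\le (LM)^aR^c.$$

Then NP = RP.

For $a\ge1$ the gap assumption implies $\operatorname{gap}(\Psi)>2\epsilon_*$, so CRM succeeds on all these models with probability at least $0.9$.

The proof hides a satisfying assignment in the probabilities of rare words in short documents. The sample reveals almost nothing about those probabilities, but an admissible estimate must fill them in consistently. We first set up the encoding.

### A. Encoding a formula in a low-rank matrix

A *ratio constraint* $e=(i,j,\kappa)$, with $i\ne j$, asks that $y_i\ne0$ and $y_j/y_i\ge-\kappa$.

*Lemma 2:* From a 3-CNF formula $\varphi$ one can construct in polynomial time a variable set $V\ni t,f$ and a set $U$ of ratio constraints with $\kappa\in\{1/2,1\}$. The set $U$ contains $e_+=(t,f,1)$ and $e_-=(f,t,1)$, and:

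1. If $\varphi$ is satisfiable, there is a solution $y\in\{\pm1,\pm2\}^V$ with $y_t=1$ and $y_f=-1$.
2. If a real $y$ with $y_t>0>y_f$ satisfies all constraints with $\kappa$ replaced by $\kappa+0.01$, then $\varphi$ is satisfiable.

*Proof:* See Appendix A. ∎

Let $v\le w$ be positive integers, to be chosen later. Set $s_e=1$ for $e=e_\pm$ and $s_e=1/w$ for all other $e\in U$.

*Lemma 3:* Let $p$ be either a fixed integer at least $5$ or $|U|+1$. One can construct in polynomial time a rational matrix $B$, with rows $P\cup\{r\}\cup V$ and columns $Q\cup U$, where $|P|=|Q|=p$. There is an integer $H\ge30$, polynomial in the size of $\varphi$ and independent of $w$, such that:

- **(B1)** $B$ has fewer than $H$ rows and columns, $\operatorname{Rank}(B)=p$, and row $r$ is zero. The block $B_{PQ}$ is invertible. All entries of $B$ and $B_{PQ}^{-1}$ are at most $H$ in absolute value.
- **(B2)** $B$ is nonnegative in the rows $P$ and in the columns $Q$. In each column, the entries in rows $P$ sum to one.
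- **(B3)** For each $e=(i,j,\kappa)\in U$ there is $\alpha_e\in[1/H,1]$ with
$$B_{ie}=-s_e\alpha_e,\qquad B_{je}=\kappa s_e\alpha_e,\qquad B_{le}\ge2s_e\alpha_e\quad(l\in V\setminus\{i,j\}).$$

*Proof:* See Appendix B. ∎

*Definition 4:* Put $T=p+1$ and $\xi=H^{-5}$. The vocabulary is $P\cup\{r\}\cup V\cup\{*\}$ and the documents are $Q\cup U$. Documents in $U$ have length $(vw)^2$ and documents in $Q$ have length $(vw)^6$. Thus $L,M\le H$ and $R=(vw)^4$.

For a column $x$ indexed by the rows of $B$, with $\sum_{l\in P}x_l=1$, define

$$\pi(x)_l=\frac{x_l}{4}\ \ (l\in P),\qquad \pi(x)_r=\frac14\Big(1+\frac{\xi x_r}{v}\Big),\qquad \pi(x)_l=\frac{\xi x_l}{(vw)^2}\ \ (l\in V),$$

and choose $\pi(x)_*$ so that the entries sum to one. Let $X^0$ agree with $B$, except that $X^0_{VU}=0$ and $X^0_{r,e_\pm}=\pm\alpha_{e_\pm}$. Define $\Psi^0=\pi(X^0)$, applying $\pi$ to each column.

The constant $1$ in this definition equals $\sum_{l\in P}x_l$, so $\pi$ is the restriction of a linear map. Suppose that $x\ge0$ on $P\cup V$, that $x\le2H$ on $V$, and that $|x_r|\le1$. Then $\pi(x)$ is a probability vector whose entries at $r$ and $*$ are at least $1/8$. In particular, $\Psi^0$ is stochastic. It is computed without knowing an assignment.

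### B. Satisfiable formulas give typical samples

*Lemma 5:* If $\varphi$ is satisfiable, there is a stochastic $\Psi$ of rank $T$ such that:

1. $\operatorname{gap}(\Psi)\ge w/H^{O(1)}$, with an absolute exponent;
2. the corpus distributions under $\Psi$ and $\Psi^0$ are within $0.08$ in total variation, and $\|\Psi-\Psi^0\|_n\le1$;
3. for the construction with $p=|U|+1$, $\Psi$ is a mixture of $T$ topics.

*Proof:* Take $y$ from Lemma 2 and extend it by $y_r=1$ and $y_P=0$. Put $z_Q=0$ and $z_e=s_e\alpha_e/y_i$ for $e=(i,j,\kappa)$. Let

$$X=B+yz^\top,\qquad \Psi=\pi(X).$$

By (B3), $X_{ie}=0$ and $X_{je}=s_e\alpha_e(\kappa+y_j/y_i)\ge0$. The other entries of $X_{VU}$ are nonnegative because $|y_lz_e|\le2s_e\alpha_e$. Also $|X_{re}|\le1$, and $X\le2H$ on $V$. So $\Psi$ is stochastic, and its rank is at most $p+1$.

1) Take the submatrix of $4\Psi$ with rows $P\cup\{r\}$ and columns $Q\cup\{e_+\}$. Subtracting the rows $P$ from row $r$ gives

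$$\begin{pmatrix}B_{PQ}&B_{Pe_+}\\0&\xi\alpha_{e_+}/v\end{pmatrix}.$$

Hence the inverse of the submatrix has norm at most $vH^{O(1)}$. Every $\sqrt{n_d}$ is at least $vw$, which proves the gap bound. It also shows that the rank is exactly $T$.

2) The columns $Q$ of $\Psi$ and $\Psi^0$ agree. Write $n_1=(vw)^2$ and fix $e\in U$. The words in $V$ have total probability $m\le2H^2\xi/n_1\le1/8$ under $\Psi_e$, and zero under $\Psi^0_e$.

The probabilities of $r$ agree for $e=e_\pm$. For other $e$ we have $|z_e|\le1/w$, so they differ by at most $D=\xi/(4\sqrt{n_1})$. The probabilities of $*$ differ by at most $D+m$. Since the probabilities of $r$ and $*$ are at least $1/8$,

$$h_e^2:=\sum_l\Big(\sqrt{\Psi_{le}}-\sqrt{\Psi^0_{le}}\Big)^2\le m+2D^2+2(D+m)^2\le\frac{5H^2\xi}{n_1}.$$

Therefore $\sum_en_1h_e^2\le5/H^2$. Squared Hellinger distance is subadditive over independent words, so the total variation distance is at most $\sqrt5/H<0.08$. Finally, $\|\Psi_e-\Psi^0_e\|_2\le2h_e$ gives the norm bound.

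3) See Appendix B. ∎

### C. Admissible estimates reveal an assignment

*Lemma 6:* If some admissible $Z$ satisfies $\|Z-\Psi^0\|_n\le v/H^{18}$, then $\varphi$ is satisfiable.

*Proof:* Undo the row scalings by setting

$$X_P=4Z_P,\qquad X_r=\frac v\xi\,(4Z_r-\mathbf 1^\top),\qquad X_V=\frac{(vw)^2}{\xi}Z_V.$$

The row $\mathbf 1^\top$ lies in the row space of $Z$, so $\operatorname{Rank}(X)\le p+1$. Moreover $X_{VU}\ge0$.

The entries of $Z-\Psi^0$ are at most $H^{-18}v/(vw)$ in the columns $U$ and $H^{-18}v/(vw)^3$ in the columns $Q$, in absolute value. With $\eta=H^{-12}$, and using $v\le w$, we obtain

$$|X-B|\le\eta/w\ \text{ in rows } P\text{ and in columns }Q,\qquad |X_{r,e_\pm}\mp\alpha_{e_\pm}|\le\eta. \tag{1}$$

Since $\|B_{PQ}^{-1}\|\le H^2$ and $\|X_{PQ}-B_{PQ}\|\le H\eta/w$, the block $X_{PQ}$ is invertible, with

$$\|X_{PQ}^{-1}\|\le2H^2,\qquad \|X_{PQ}^{-1}-B_{PQ}^{-1}\|\le2H^5\eta/w.$$

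For $l\in V\cup\{r\}$ and $e\in U$, define the Schur complement

$$S_{le}=X_{le}-X_{lQ}X_{PQ}^{-1}X_{Pe}.$$

It has rank at most one, so $S=yz^\top$ for some $y,z$.

Because $B$ has rank $p$, we have $B_{le}=B_{lQ}B_{PQ}^{-1}B_{Pe}$. The vectors $B_{lQ}$ and $B_{Pe}$ have norm at most $H^{3/2}$. Replacing the three factors one at a time gives

$$|y_lz_e-(X_{le}-B_{le})|\le\frac{(4H^8+5H^4)\eta}{w}\le\frac{H^{-3}}{w}\le\frac{s_e\alpha_e}{900}. \tag{2}$$

For $e=(i,j,\kappa)$, nonnegativity of $X_{VU}$ and (B3) now yield

$$y_iz_e\ge\Big(1-\frac1{900}\Big)s_e\alpha_e>0,\qquad y_jz_e\ge-\Big(\kappa+\frac1{900}\Big)s_e\alpha_e.$$

Hence $y_j/y_i\ge-\kappa-0.01$.

Row $r$ of $B$ is zero, so (1) and (2) give $y_rz_{e_+}>0>y_rz_{e_-}$. Rescale $y$ and $z$ so that $y_r=1$. Since $y_tz_{e_+}>0$ and $y_fz_{e_-}>0$, we get $y_t>0>y_f$. Lemma 2 now applies. ∎

*Proof of Theorem 1:* Use the construction with $p=T-1$ for the first family and the one with $p=|U|+1$ for the second. Choose rationals $b'>\max\{b,1/8\}$ and $c'>c$ with $b'+c'=1/4$. Let $g$ be a large constant such that $gb'$ and $gc'$ are integers, and set

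$$w=H^{gb'},\qquad v=H^{gc'}.$$

Then $v\le w$, $R=H^g$, and the corpus has polynomial size. For large enough $g$, the gap in Lemma 5 is at least $(LM)^aR^b$, and

$$(LM)^aR^c+1\le v/H^{18}.$$

Given $\varphi$, draw a corpus from $\Psi^0$, with negligible sampling error, and run the estimator for its allotted time. Accept if its output is admissible and within $v/H^{18}$ of $\Psi^0$. This test takes polynomial time.

By Lemma 6, an unsatisfiable formula is never accepted. By Lemma 5, a satisfiable formula is accepted with probability at least $0.4$. Thus 3-SAT is in RP. ∎

*Corollary 7:* Take $a,b,c$, the family and the gap assumption as in Theorem 1. Unless NP = RP, no polynomial-time algorithm finds, with probability at least $2/3$, an admissible $Z$ satisfying either of the following:

1. $\|Z-\hat\Psi\|_n\le(LM)^aR^c$;
2. the log-likelihood of $Z$ is at least that of the true $\Psi$ minus $(LM)^aR^{2c}$.

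*Proof:* Let $\mathcal D(Z)=\sum_dn_dD_{KL}(\hat\Psi_d\|Z_d)$. Bounding the divergence by $\chi^2$ gives $E\,\mathcal D(\Psi)\le LM$. Hence $\mathcal D(\Psi)\le10LM$ with probability at least $0.9$.

Pinsker's inequality and $\|x\|_2^2\le\|x\|_1^2/2$ for zero-sum $x$ give $\|Z-\hat\Psi\|_n^2\le\mathcal D(Z)$. In either case, therefore,

$$\|Z-\Psi\|_n\le2\sqrt{10LM}+(LM)^aR^c\le(LM)^{a+2}R^c$$

with probability more than $1/2$. Apply Theorem 1 with $a+2$. ∎

**Discussion** The first statement includes CRM. It also shows that no efficient substitute, convex or otherwise, can reproduce the CRM guarantee throughout these families. The second statement applies to the rank-constrained likelihood problems that model order selection must solve [1, Section III-B].

## IV. An algorithm with the matching exponent

In this section, $x\lesssim y$ means $x\le c_0(LM)^{c_0}y$ for an absolute constant $c_0$.

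*Theorem 8:* Let $\Psi$ be stochastic of rank at most $T$, and let $0\le\gamma\le\operatorname{gap}(\Psi)$. Put

$$\Gamma=\max\{\gamma,R^{1/8}\},\qquad C=\max\{1,R^{1/4}/\Gamma\}.$$

Given the word counts, $T$ and $\gamma$, a polynomial-time algorithm returns an admissible $Z$ with $\|Z-\Psi\|_n\lesssim C$, with probability at least $0.9$.

With $\gamma=0$ the bound is $R^{1/8}$. With $\gamma=R^b$ and $1/8\le b\le1/4$ it is $R^{1/4-b}$. Theorem 1 excludes every smaller nonnegative exponent.

### A. Reweighting and linearization

Set aside the documents with $n_d<C^2$. At the end, each receives a copy of any estimated column, which adds at most $2MC^2$ to the squared error. If no document remains, any rank-one stochastic matrix suffices. From now on, matrices contain only the remaining columns, while $M$, $R$, $n_{\min}$ and $n_{\max}$ keep their original values.

For positive weights $\omega_l\le M$, let

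$$\tilde X=\operatorname{diag}(\omega)^{-1/2}XN^{1/2},\qquad \|X\|_\omega=\|\tilde X\|_F.$$

We will use

$$|X_{ld}|\le\|X\|_\omega\sqrt{\omega_l/n_d},\qquad \|X_d\|_1\le\|X\|_\omega\sqrt{LM/n_d},\qquad \|X\|_n\le\sqrt M\|X\|_\omega. \tag{3}$$

Let $\mu=\Psi\mathbf 1$ be the unknown vector of row sums. Then

$$E\sum_{l:\mu_l>0}\sum_d\frac{n_d(\hat\Psi_{ld}-\Psi_{ld})^2}{\mu_l}\le L,$$

and rows with $\mu_l=0$ have no error. By Markov's inequality, with probability at least $0.9$,

$$\|\hat\Psi-\Psi\|_\omega\le\epsilon_0:=\sqrt{10L}\quad\text{simultaneously for all }\omega\ge\mu. \tag{4}$$

We work on this event.

Let $A=\operatorname{diag}(\omega)^{-1/2}\hat\Psi N^{1/2}$ and $\zeta=\sigma_T(A)/\epsilon_0$. For any $Y$, write $\tilde Y$ in the singular vector bases of $A$, and split it into blocks with $\tilde Y_{11}$ of size $T\times T$. When $\zeta\ge2$, define the convex set

$$\mathcal K=\{Y\text{ stochastic}:\ \|Y-\hat\Psi\|_\omega\le\epsilon_0,\ \ \|\tilde Y_{22}\|_F\le\epsilon_0/\zeta\}.$$

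If $\|Y-\hat\Psi\|_\omega\le\epsilon_0$, then $\sigma_T(\tilde Y_{11})\ge(\zeta-1)\epsilon_0$ and $\|\tilde Y_{21}\|_F\|\tilde Y_{12}\|_F\le\epsilon_0^2/2$. Thus

$$\|\tilde Y_{21}\tilde Y_{11}^{-1}\tilde Y_{12}\|_F\le\epsilon_0/\zeta. \tag{5}$$

This has two consequences. First, $\Psi\in\mathcal K$ whenever $\omega\ge\mu$, because its Schur complement vanishes. Second, for $Y\in\mathcal K$, replacing $\tilde Y_{22}$ by the product in (5) gives a matrix $F$ with

$$\operatorname{Rank}(F)\le T,\qquad \|F-Y\|_\omega\le\Delta:=2\epsilon_0/\zeta. \tag{6}$$

**Algorithm 1** Admissible rank recovery

1. Set $\omega_l=M$ for every $l$.
2. Compute $\zeta$. If $\zeta\le4\epsilon_0\sqrt{LM}\,C$, return the matrix of Lemma 9.
3. For each $l$, find $Y^{(l)}\in\mathcal K$ maximizing the $l$th row sum. If for some $l$ this maximum is at most $\omega_l/2$ and $\omega_l>R^{-1/2}$, halve that $\omega_l$ and go to Step 2.
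4. Put $Y=L^{-1}\sum_lY^{(l)}$, form $F$ as in (6), and return the matrix of Lemma 10.

### B. Restoring admissibility

*Lemma 9:* If $\omega\ge\mu$, one can compute an admissible $Z$ with $\|Z-\Psi\|_n\lesssim1+\zeta$.

*Proof:* Truncate $A$ to rank $T-1$ and undo the scaling to obtain $F$. By (4) and the Eckart–Young theorem, $\|F-\hat\Psi\|_\omega\le\Delta_1:=(1+\zeta)\epsilon_0$.

Add the rank-one matrix with entries $\Delta_1\sqrt{\omega_l/n_d}$. By (3), column $d$ becomes $\hat\Psi_d+q_d$, where $q_d\ge0$ and $\|q_d\|_1\le2\Delta_1L\sqrt{M/n_d}$. Normalizing the columns preserves the rank and gives $\|Z_d-\hat\Psi_d\|_1\le2\|q_d\|_1$. Combine this with (3) and (4). ∎

*Lemma 10:* Let $Y$ be stochastic, $\operatorname{Rank}(F)\le T$ and $\|F-Y\|_\omega\le\Delta$. Suppose

$$\Delta\le\frac1{2\sqrt{LM}},\qquad \Delta\lesssim CR^{-1/4},\qquad \omega_l\le2L(Y\mathbf 1)_l+R^{-1/2}\ \text{ for all }l.$$

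Then one can compute an admissible $Z$ with $\|Z-Y\|_n\lesssim C$.

*Proof:* Put $u=F\mathbf 1$. Since $n_d\ge C^2$, the Cauchy–Schwarz inequality gives $|u_l-(Y\mathbf 1)_l|\le\Delta\sqrt{M\omega_l}/C$. Hence

$$\omega_l\le2Lu_l+R^{-1/2}+\frac{\omega_l}{2}+\frac{2L^2M\Delta^2}{C^2}.$$

It follows that $\omega_l\le4Lu_l+\tau$, where $\tau=2R^{-1/2}+4L^2M\Delta^2/C^2\lesssim R^{-1/2}$. Define

$$\lambda_d=\frac{4L\Delta R^{1/4}}{\sqrt{n_d}}\lesssim\frac C{\sqrt{n_d}},\qquad \beta=\frac{\Delta(R^{1/4}\tau+R^{-1/4})}{\sqrt{n_{\min}}}\lesssim\frac C{\sqrt{n_{\max}}}.$$

From (3) and $\sqrt{\omega_l}\le R^{1/4}\omega_l+R^{-1/4}$, every entry of $F'_d=F_d+\lambda_du$ is at least $-\beta$.

Also by (3), $\|F_d-Y_d\|_1\le1/2$. Therefore $\|u\|_1\le3M/2$, $\mathbf 1^\top u>0$, and $m_d:=\mathbf 1^\top F'_d\ge1/2$. Set

$$Z_d=\frac{F'_d/m_d+2\beta\mathbf 1}{1+2\beta L}.$$

This is a probability vector. The matrix $Z$ arises from $F$ by multiplying on the right by $I+\mathbf 1\lambda^\top$ and a diagonal matrix, and on the left by a multiple of $I+2\beta\mathbf 1\mathbf 1^\top$. Thus $\operatorname{Rank}(Z)\le T$. Finally,

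$$\|Z_d-Y_d\|_1\le4\|F'_d-Y_d\|_1+4\beta L\le4\Delta\sqrt{LM/n_d}+6M\lambda_d+4\beta L\lesssim\frac C{\sqrt{n_d}}.$$

Multiply by $\sqrt{n_d}$, square, and sum over $d$. ∎

*Proof of Theorem 8:* Initially $\omega\ge\mu$. Step 3 preserves this inequality because $\Psi\in\mathcal K$. There are at most $L\log_2(2M\sqrt R)$ halvings. If the algorithm stops in Step 2, Lemma 9 gives the result.

Suppose it reaches Step 4. Then $Y\in\mathcal K$, and the stopping rule gives $\omega_l\le2L(Y\mathbf 1)_l+R^{-1/2}$. Failure of the test in Step 2 gives $\Delta\le1/(2\sqrt{LM})$.

We claim that $\Gamma\lesssim\zeta$. If $\Gamma\le2C\sqrt M$, this follows from $\zeta>C$. Otherwise $\Gamma=\gamma$, because $\Gamma=R^{1/8}$ would force $C=\Gamma$. The discarded columns of $\Psi N^{1/2}$ have Frobenius norm at most $C\sqrt M<\gamma/2$. Using $\omega_l\le M$ and (4), we get

$$(\zeta+1)\epsilon_0\ge\frac{\gamma}{2\sqrt M},$$

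which proves the claim.

Thus $\Delta\lesssim1/\Gamma\le CR^{-1/4}$, and Lemma 10 applies. Since $\|Y-\Psi\|_n\le2\sqrt M\epsilon_0$, the error bound follows.

All thresholds tolerate constant-factor slack. The square roots, singular value decompositions and convex programs therefore need only polynomially many bits of accuracy, and the convex programs can be solved by the ellipsoid method [16]. Keep $F$ as a product of rational factors, round the nonnegativity corrections upward, and perform the final steps in exact arithmetic. The output is then exactly admissible. If (4) fails and $\mathcal K$ is empty, return any admissible matrix. ∎

**Discussion** One extra dimension removes the dependence on $R$. Keep all documents, take $\omega_l=M$, and apply Lemma 9 with $T+1$ in place of $T$. Then $\zeta\le1$, so we obtain a stochastic matrix of rank at most $T+1$ with error $\lesssim1$. The factor $R^{1/8}$ is therefore the price of keeping the rank at $T$.

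## V. Conclusion

CRM produces an admissible estimate with error $O(\sqrt M)$ for all document lengths. For the families in Theorem 1, and unless NP = RP, the optimal polynomial-time exponent of the length ratio is $1/8$. The gap needed to remove this dependence has exponent $1/4$. Both statements are up to polynomial factors in $L$ and $M$, which we have not optimized.

Three cases remain open. Our lower bound does not address equal document lengths or ranks below six. It also does not address mixtures of a fixed number of topics, since the fixed-rank examples need not factor into $T$ topics.

## Appendix A: Proof of Lemma 2

Write $[x,s,x']$ for the Boolean relation "$s=x$ or $s=x'$". Introduce constants $t$ (true) and $f$ (false), and a Boolean variable for each literal. The relations $[x,t,\bar x]$ and $[x,f,\bar x]$ force opposite literals to differ. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce a Boolean variable $s$ and impose $[\ell_1,s,\ell_2]$ and $[s,t,\ell_3]$. This system is satisfiable exactly when $\varphi$ is.

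For each relation $[x,s,x']$, introduce an auxiliary variable $q$ and the ratio constraints

$$y_q/y_s\ge-\tfrac12,\qquad y_x/y_q\ge-\tfrac12,\qquad y_q/y_{x'}\ge-1. \tag{7}$$

For every variable $x\ne t,f$, Boolean or auxiliary, add $y_t/y_x\ge-1$ and $y_f/y_x\ge-1$. For every Boolean $x\ne t,f$, also add $y_x/y_t\ge-1$ and $y_x/y_f\ge-1$. Finally add $e_\pm$.

1) Encode a satisfying assignment by $\pm1$. In (7), take $y_q=y_s$ if $x=s$, and $y_q=2y_s$ otherwise. All constraints hold.

2) Scale $y$ so that $y_t=1$. The relaxed constraints $e_\pm$ give $1/1.01\le|y_f|\le1.01$. Every other variable is nonzero and has sign opposite to one of $y_t,y_f$. Hence all variables have magnitude at least $0.98$, and all Boolean variables have magnitude at most $1.03$.

The first relaxed constraint in (7) forces $y_q$ to have the sign of $y_s$. If both $y_x$ and $y_{x'}$ had the opposite sign, the other two constraints would give

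$$|y_q|\ge0.98/0.51>1.9\qquad\text{and}\qquad|y_q|\le1.01\cdot1.03<1.1.$$

So the signs of the Boolean variables satisfy every relation. ∎

## Appendix B: Construction of the matrix $B$

In both constructions, row $r$ is zero.

*1) Fixed $p\ge5$:* Identify $V$ with $\{1,\dots,k\}$ and $P$ with $\{k+1,\dots,k+p\}$. Each column lists the values on $V\cup P$ of a polynomial, divided by the sum of its values on $P$. For the columns $Q$, use $1,x,\dots,x^{p-1}$. For $e=(i,j,\kappa)$, use

$$f_e(x)=(2k^2+1)(x-i)^2(x-j)^2+s_e\big[\kappa(x-i)^2-(x-j)^2\big].$$

Then $f_e(i)=-s_e(i-j)^2$ and $f_e(j)=\kappa s_e(i-j)^2$. At every other integer, $f_e\ge2k^2$. This proves (B2) and (B3), with

$$\alpha_e=\frac{(i-j)^2}{\sum_{x\in P}f_e(x)}.$$

All these polynomials have degree less than $p$, and $B_{PQ}$ is a Vandermonde matrix with rescaled columns. Hence the rank is $p$. Since $p$ is fixed and $s_e\le1$, Cramer's rule gives the bounds in (B1), uniformly in $w$.

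*2) $p=|U|+1$:* Index $P$ by $U\cup\{0\}$. For $e=(i,j,\kappa)$, let $B_e$ be the $e$th unit vector on $P$. On $V$, let it equal $-s_e$ at $i$, $\kappa s_e$ at $j$, and $2$ elsewhere. Let $B_0$ be the $0$th unit vector on $P$, and equal to $2$ on $V$. The columns $Q$ are $B_0$ and $(B_e+B_0)/2$ for $e\in U$. Properties (B1)–(B3) hold with $\alpha_e=1$, and the entries of $B_{PQ}^{-1}$ are at most $2$ in absolute value.

It remains to prove Lemma 5(3). Take $y,z,X$ from the proof of that lemma, and put $X_\pm=B_0\pm y$. These vectors are nonnegative on $P\cup V$, and $\pi(X_\pm)$ are probability vectors. Since $|z_e|\le1$, the identities

$$B_0=\tfrac12X_++\tfrac12X_-,\qquad \tfrac12(B_e+B_0)=\tfrac12X_e+\tfrac{1-z_e}{4}X_++\tfrac{1+z_e}{4}X_-$$

express the columns $Q$ as convex combinations. Every column of $\Psi$ is therefore a mixture of the $|U|+2=T$ topics $\pi(X_e)$, $e\in U$, and $\pi(X_\pm)$. ∎

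## References

[1] B. Behmardi and R. Raich, "On confidence-constrained rank recovery in topic models," *IEEE Transactions on Signal Processing*, 2012.

[2] R. Meka, P. Jain, and I. S. Dhillon, "Guaranteed rank minimization via singular value projection," arXiv:0909.5457.

[3] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," arXiv:0708.4149.

[4] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874.

[5] S. Arora, R. Ge, and A. Moitra, "Learning topic models: Going beyond SVD," in *Proceedings of FOCS*, 2012.

[6] G.-J. Song and M. K. Ng, "Nonnegative low rank matrix approximation for nonnegative matrices," arXiv:1912.06836.

[7] A. D. McRae and M. A. Davenport, "Low-rank matrix completion and denoising under Poisson noise," arXiv:1907.05325.

[8] A. Jain and A. Orlitsky, "Linear-sample learning of low-rank distributions," arXiv:2010.00064.

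[9] N. Gillis and Y. Shitov, "Low-rank matrix approximation in the infinity norm," arXiv:1706.00078.

[10] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," arXiv:1012.0197.

[11] D. Gale, "Neighborly and cyclic polytopes," in *Proceedings of Symposia in Pure Mathematics*, vol. 7, 1963.

[12] L. Pitt and L. G. Valiant, "Computational limitations on learning from examples," *Journal of the ACM*, vol. 35, 1988.

[13] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proceedings of COLT*, 2014.

[14] G. Song, M. K. Ng, and T.-X. Jiang, "Tangent space based alternating projections for nonnegative low rank matrix approximation," *IEEE Transactions on Knowledge and Data Engineering*, 2023.

[15] Z. T. Ke and M. Wang, "Using SVD for topic modeling," arXiv:1704.07016.

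[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
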